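# Two degree thresholds for the convergence rate of the EM algorithm with respect to the overlap in the mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a class of exponential families with fixed polynomial statistics, the large sample local convergence rate $r$ of the EM algorithm is known to vanish with the overlap in the mixture. This paper determines how fast the degree of the statistics may grow. Suppose that the true component densities are log-concave, the mixing proportions are bounded below, the overlap measure is at most $\varepsilon\to0$, and the degree is $(\kappa+o(1))\ln(1/\varepsilon)$. In the worst case over all dimensions and numbers of components, there are three regimes. For $\kappa<1/4$, we have $r\le\varepsilon^{g(\kappa)-o(1)}$. For $1/4<\kappa<1/2$, the rate can tend to one, but $1-r\ge\varepsilon^{\gamma(\kappa)+o(1)}$. For $\kappa>1/2$, no power of $\varepsilon$ bounds $1-r$ from below. The exponents $g$ and $\gamma$ are explicit, and we construct examples showing that neither can be improved. For Gaussian components with a common covariance matrix and overlap exactly $\varepsilon$, fitted with all polynomials up to the given degree, the first threshold moves to $\kappa=1/2$, and the exponent below it is exactly $g(\kappa/2)$.

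*Keywords:* EM algorithm; Asymptotic convergence rate; Overlap measure; Polynomial exponential families; Log-concave densities

## 1. Introduction

The EM algorithm generally converges linearly near a maximum likelihood solution, at a rate given by the largest fraction of missing information [7,16]. In a mixture, the missing data are the component labels. When the components hardly overlap, almost every label can be read from its observation, and fast convergence is expected.

Xu and Jordan [19] confirmed this for well separated Gaussian mixtures. Ma, Xu and Jordan [13] then used an average overlap measure $e(\Phi^*)$ to prove, under regularity conditions, that the rate is $o(e(\Phi^*)^{1/2-\delta})$ for every $\delta>0$. Ma and Xu [12] extended this bound to "bell sheltered" exponential families, whose densities lie under exponentially decaying envelopes and whose sufficient statistics are polynomials of any fixed degree.

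Later work has supplied basins of attraction and finite sample guarantees for Gaussian mixtures [2,4,10]. In particular, Bing, Kong and Li [4] obtain a contraction factor that is exponentially small in the squared Mahalanobis separation. There are also convergence results for two log-concave location components [15] and two exponential components [6]. In all these analyses the component family is fixed.

However, a main use of polynomial exponential families is to approximate densities of unknown shape by raising the degree [3]. A polynomial of high degree can have most of its norm on the rare observations whose labels are uncertain. It is therefore natural to ask up to what degree the conclusion of [12] survives, and what replaces it afterwards. The closest work we know is that of Aragam and Tai [1]. They use Hermite expansions of growing order to study the sample complexity of nonparametric mixtures at a fixed separation, and do not consider the EM rate.

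We answer the question for log-concave components with nondegenerate mixing proportions and overlap at most $\varepsilon$. Small overlap forces the rate to vanish up to degree about $\frac14\ln(1/\varepsilon)$. It keeps the relaxation time $1/(1-r)$ polynomial in $1/\varepsilon$ up to degree about $\frac12\ln(1/\varepsilon)$. Both constants are sharp in the worst case, and we find the exact worst-case exponent in both ranges. Two univariate components attain the first threshold. For the second, we construct a cascade in which a perturbation of each component is cancelled by the tails of further components.

The proofs combine two established tools. One is the reduction of polynomial inequalities for log-concave measures to one dimension [5,8,14]. The other is the potential theory of weighted polynomials [17]. At degree $k$, a lost factor $C^k$ would change our exponents, so we prove an inequality that loses only a power of $k$.

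The model and the rate are set up in Section 2. Section 3 contains the bounds and the matching examples, Section 4 treats Gaussian components, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. The EM algorithm for mixtures from polynomial exponential families

### 2.1. The mixture model

Consider the Lebesgue densities on $R^n$

$$P(x|\Phi)=\sum_{i=1}^K\alpha_iP_i(x|\phi_i),\qquad P_i(x|\phi_i)\propto b_i(x)\,\mathrm e^{\theta_i(\phi_i)^{\mathrm T}t_i(x)},\tag{1}$$

where $K\ge2$ and $\phi_i$ is the expectation of $t_i$. As in [12], the carrier $b_i$ may depend on $i$ and the entries of $t_i$ are polynomials. We assume that these entries and the constant $1$ are linearly independent, and denote their span by $\mathcal F_i$. The model has *degree at most $k$* if every polynomial in every $\mathcal F_i$ does. It is *full of degree $k$* if each $\mathcal F_i$ consists of all polynomials of total degree at most $k$.

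The true parameter $\Phi^*$ is an interior point of the parameter space. Every compactly supported density is an interior point of a full family of any degree, since it can be taken as the carrier. From now on, $\alpha_i$, $P_i$ and $P$ refer to $\Phi^*$. We write $E_i$ for expectation under $P_i$, and put

$$h_i=\alpha_iP_i/P,\qquad \alpha=\min_i\alpha_i .$$

### 2.2. The asymptotic convergence rate

An EM step replaces each proportion by the average posterior probability of its component, and each $\phi_i$ by the posterior weighted average of $t_i$. The large sample Jacobian of this map at $\Phi^*$ is $I-QR$ (see [16] and [12, Section 2.2]). Here

$$Q=\mathrm{diag}(\alpha_1,\dots,\alpha_K,\alpha_1^{-1}\Pi_1,\dots,\alpha_K^{-1}\Pi_K),\qquad R=\int VV^{\mathrm T}P\,\mathrm dx,$$

$\Pi_i$ is the covariance matrix of $t_i$ under $P_i$, and $V$ has the blocks $h_i/\alpha_i$ and $h_i\Pi_i^{-1}(t_i-\phi_i^*)$. The *asymptotic convergence rate* $r$ is the spectral radius of $I-QR$.

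Give a vector $u$ the blocks $\alpha_ic_i$ and $\Pi_id_i$, and put $f_i=c_i+d_i^{\mathrm T}(t_i-\phi_i^*)$. Then $V^{\mathrm T}u=\sum_ih_if_i$ and $u^{\mathrm T}Q^{-1}u=\sum_i\alpha_iE_if_i^2$. Moreover,

$$0\le\sum_ih_if_i^2-\Big(\sum_ih_if_i\Big)^2=\sum_{i<j}h_ih_j(f_i-f_j)^2\le2\sum_ih_i(1-h_i)f_i^2.\tag{2}$$

Thus the eigenvalues of $QR$ lie in $[0,1]$, and the missing information principle of [7] takes the form

$$1-r=\min\frac{\int\big(\sum_i\alpha_iP_if_i\big)^2P^{-1}\,\mathrm dx}{\sum_i\alpha_iE_if_i^2},\tag{3}$$

where the minimum is over $f_i\in\mathcal F_i$, not all zero. The constraint $\sum_i\alpha_i=1$ only removes the direction $f_1=\dots=f_K=1$, on which the Jacobian vanishes, so it does not affect $r$.

Taking a single nonzero $f_i$ in (3) for the lower bound, and using (2) for the upper bound, we get

$$r_0\le r\le2r_0,\qquad r_0=\max_i\ \max_{0\ne f\in\mathcal F_i}\frac{E_i[(1-h_i)f^2]}{E_if^2}.\tag{4}$$

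## 3. The main results

### 3.1. The measure of the overlap

Following [12,13], let $e_{ij}=\int|\delta_{ij}-h_i|\,h_jP\,\mathrm dx$ and $e(\Phi^*)=\max_{i,j}e_{ij}$. Since $e_{ii}=\sum_{j\ne i}e_{ij}$, we have

$$e(\Phi^*)=\max_i\alpha_iE_i(1-h_i),\qquad e_{ij}\le\int\min(\alpha_iP_i,\alpha_jP_j)\,\mathrm dx\quad(i\ne j).\tag{5}$$

We study sequences of mixtures with

$$e(\Phi^*)\le\varepsilon=\mathrm e^{-L},\qquad L\to\infty .$$

Inequalities along such a sequence are asserted for all sufficiently large $L$.

### 3.2. Regular conditions and lemmas

For $\kappa\ge0$, such a sequence is called *$\kappa$-admissible* if it satisfies three conditions.

(1) *Condition on the mixing proportions:* $\ln(1/\alpha)=o(L)$. This includes proportions bounded below.

(2) *Condition on the densities:* each true density $P_i$ is log-concave. Other members of its family need not be.

(3) *Condition on the degree:* the model has degree at most $k$, where $k\ge1$ and $k/L\to\kappa$.

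The dimension, carriers, means and covariance matrices may vary freely along the sequence.

For $0\le\beta\le\pi$, put

$$\xi=\cos^2\frac\beta2,\qquad \kappa_\beta=\frac{\pi+\beta+\sin\beta}{4\pi},\qquad \omega(s)=\frac2\pi\arctan\frac{\tan(\beta/2)}s,$$

with $\omega\equiv1$ when $\beta=\pi$. The number $\kappa_\beta$ increases strictly from $1/4$ to $1/2$. We write $x_+=\max(x,0)$.

**Lemma 1.** *Let $0\le\beta\le\pi$ and $\lambda\ge\kappa_\beta$. There are a constant $c_0$ and a positive measure $\rho$ of mass $\lambda$ on $[0,1]$ with the following properties. The function*

$$U(z)=c_0+\int\ln|z-y|\,\mathrm d\rho(y)$$

*is continuous on the complex plane, and $W(x)=2U(x)-x$ equals $(x-\xi)_+$ on $[0,1]$. For $x>1$ and $s=\sqrt{1-1/x}$,*

$$W(x)=4\lambda\operatorname{artanh}s-(1+\beta/\pi)xs+(x-\xi)\omega(s),\tag{6}$$

$$W'(x)=\frac{2(\lambda-\kappa_\beta)}{xs}+\omega(s)-(1+\beta/\pi)s.\tag{7}$$

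**Lemma 2.** *Fix $(\lambda,\beta)$ as in Lemma 1. Let $a\to\infty$, and let $d$ be integers with $d/a\to\lambda$. There are polynomials*

$$p(x)=\mathrm e^{c_0a}\prod_{j=1}^d(x/a-y_j),\qquad y_j\in[0,1],$$

*such that*

$$p(x)^2\mathrm e^{-x}\le\mathrm e^{aW(x/a)+o(a)}\tag{8}$$

*uniformly for $x/a$ in compact subsets of $[0,\infty)$. Equality holds in (8) uniformly for $x/a$ in compact subsets of $(1,\infty)$.*

**Lemma 3.** *Let $0\le\beta<\pi$ and $k\ge1$, and take $U$ from Lemma 1 with $\lambda=\kappa_\beta$. Put*

$$\ell=k/\kappa_\beta,\qquad M=\mathrm e^{\xi\ell/2},\qquad \Psi(t)=\min(t^2,M|t|),\qquad Y(x)=120k^2\mathrm e^{\ell U(x/\ell)}.$$

*Let $\mu$ be a log-concave probability measure on $R^n$, and let $f$ be a polynomial of degree at most $k$ with $\int\Psi(f)\,\mathrm d\mu\le1$. If $0\le w\le1$ and $\int w\,\mathrm d\mu\le A\mathrm e^{-L}$, where $A\ge1$ and $L\ge0$, then*

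$$\int w|f|^j\,\mathrm d\mu\le A\int_L^\infty Y(x)^j\mathrm e^{-x}\,\mathrm dx,\qquad j=1,2.\tag{9}$$

We can now define the two exponents. The first is

$$g(\kappa)=\sqrt{1-4\kappa}-4\kappa\operatorname{artanh}\sqrt{1-4\kappa},\qquad 0<\kappa\le\tfrac14,$$

with $g(0)=1$. It decreases continuously from $1$ to $0$, and is the classical decay exponent of Laguerre functions beyond their turning point [18]. For $(\lambda,\beta)=(1/4,0)$, Lemma 1 gives $W\le0$ on $[0,\infty)$, $W'=-s$ on $(1,\infty)$, and

$$4k\,W\Big(\frac x{4k}\Big)=-x\,g(k/x)\qquad(x>4k).\tag{10}$$

For the second exponent, take $\beta>0$ and $\lambda=\kappa_\beta$. By (7), $W'$ decreases strictly from $1$ to $-1$ on $(1,\infty)$. Hence $W$ attains its maximum over $[0,\infty)$ at a single point $x_\beta>1$. The corresponding $s_\beta\in(0,1)$ is the root of $\omega(s)=(1+\beta/\pi)s$. Define

$$\gamma(\kappa_\beta)=\max W=4\kappa_\beta\operatorname{artanh}s_\beta-(1+\beta/\pi)\,s_\beta\cos^2\frac\beta2,\tag{11}$$

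and $\gamma(1/4)=0$. The root $s_\beta$ is continuous in $\beta$ and tends to zero with $\beta$. Thus $\gamma$ is continuous on $[1/4,1/2]$. It is positive for $\kappa>1/4$ because $W(1)=1-\xi>0$, and $\gamma(1/2)=\ln3$ because $s_\pi=1/2$.

### 3.3. The main theorems

**Theorem 1.** *Every $\kappa$-admissible sequence satisfies the following bounds.*

(i) *If $0\le\kappa<1/4$, then $r\le\varepsilon^{g(\kappa)-o(1)}$.*

(ii) *If $1/4\le\kappa<1/2$, then $1-r\ge\varepsilon^{\gamma(\kappa)+o(1)}$.*

**Theorem 2.** *Let $k\ge1$ and $k/L\to\kappa$. Each of the following behaviors occurs in a $\kappa$-admissible sequence of full models of degree $k$, with equal proportions, compactly supported components, and $K$ and $n$ independent of $L$.*

(i) *With $K=2$ and $n=1$, we have $r=\varepsilon^{g(\kappa)+o(1)}$ if $0\le\kappa<1/4$, and $1-r\le\varepsilon^c$ for some $c>0$ if $\kappa>1/4$.*

(ii) *If $1/4<\kappa<1/2$ and $\delta>0$, then $1-r\le\varepsilon^{\gamma(\kappa)-\delta}$, with $K$ and $n$ depending on $\kappa$ and $\delta$.*

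(iii) *If $\kappa>1/2$ and $H\ge1$, then $0<1-r\le\varepsilon^H$, with $K$ and $n$ depending on $\kappa$ and $H$.*

For log-concave components, the exponent $1/2$ of [12] therefore remains valid exactly up to the root $\kappa\approx0.07$ of $g(\kappa)=1/2$. A positive exponent remains valid for all $\kappa<1/4$. Just above $1/4$, the algorithm can be very slow even though the overlap vanishes. This does not conflict with [12], where the degree is fixed.

By (3), $1-r$ is also the smallest ratio of the Fisher information in an unlabelled observation to that in a labelled one. The theorems thus also describe how much statistical efficiency can be lost with the labels.

**Proof of Theorem 1.** By (5), $E_i(1-h_i)\le\alpha^{-1}\mathrm e^{-L}$. We may therefore use Lemma 3 with $\mu=P_i$, $w=1-h_i$ and $A=1/\alpha$.

(a) *The range $\kappa<1/4$:* Take $\beta=0$, so that $\ell=4k<L$. If $E_if^2=1$, then $E_i\Psi(f)\le1$. For $x\ge L$, the derivative of $\ell W(x/\ell)$ is at most $-\sqrt{1-4k/L}$. Hence (4), (9) and (10) give

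$$r\le\frac2\alpha\int_L^\infty Y^2\mathrm e^{-x}\,\mathrm dx\le\frac{2(120k^2)^2}{\alpha\sqrt{1-4k/L}}\;\varepsilon^{g(k/L)}.$$

This proves (i).

(b) *Two estimates for $1/4\le\kappa<1/2$:* Fix $\beta$ with $\kappa<\kappa_\beta<1/2$. Then $\ell/L\to\kappa/\kappa_\beta<1$. Given $(f_1,\dots,f_K)$ in (3), multiply it by a scalar so that

$$\max_jE_j\Psi(f_j)=1,$$

and let $i$ attain the maximum.

We have $\max W=\gamma(\kappa_\beta)$ and $\int_0^\infty\mathrm e^W\mathrm dx<\infty$. Applying (9) with $w=A=1$ and lower limit $0$ gives

$$E_jf_j^2\le(120k^2)^2\,\ell\int_0^\infty\mathrm e^{\ell W(y)}\,\mathrm dy\le\mathrm e^{L\gamma(\kappa_\beta)+o(L)}.\tag{12}$$

Next, $U(1)-1=-\xi/2$, and (7) gives $U'-1=(W'-1)/2\le-s/2$ on $(1,\infty)$. Thus, for $x\ge\ell$,

$$MY(x)\mathrm e^{-x}\le120k^2\exp\Big(-\frac12\int_\ell^x\sqrt{1-\ell/y}\;\mathrm dy\Big).$$

Since $\ell/L$ stays away from $1$, it follows from (9) and Condition (1) that

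$$M\,E_j[(1-h_j)|f_j|]\le\mathrm e^{-cL}\tag{13}$$

for some $c>0$. Both estimates are uniform in $j$ and in the polynomials.

(c) *The lower bound on the information:* Let $F=\sum_j\alpha_jP_jf_j$, and let $\bar f$ be $f_i$ clipped to $[-M,M]$. Then $\bar ff_i=\Psi(f_i)$ and $\bar f^2\le\Psi(f_i)$. As $h_i\le1-h_j$ for $j\ne i$, (13) yields

$$\int h_i\bar fF\,\mathrm dx\ge\alpha_iE_i\Psi(f_i)-M\sum_j\alpha_jE_j[(1-h_j)|f_j|]\ge\alpha_i-\mathrm e^{-cL}\ge\frac{\alpha_i}2 .$$

Also, $\int h_i^2\bar f^2P\,\mathrm dx\le\alpha_iE_i\bar f^2\le\alpha_i$. The Cauchy–Schwarz inequality now gives $\int F^2P^{-1}\mathrm dx\ge\alpha_i/4$. By (3) and (12),

$$1-r\ge\frac\alpha4\,\mathrm e^{-L\gamma(\kappa_\beta)-o(L)}.$$

Letting $\kappa_\beta$ decrease to $\kappa$ proves (ii). □

**Proof of Theorem 2.**

(a) *Two components:* On $[0,2L]$, take equal proportions and

$$P_1(x)=\frac{\mathrm e^{-x}}{1-\mathrm e^{-2L}},\qquad P_2(x)=P_1(2L-x).$$

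After rescaling, both belong to the usual polynomial family on $[0,1]$ with uniform carrier. We have $h_1=(1+\mathrm e^{2(x-L)})^{-1}$, and $P_1$ gives mass $\varepsilon/(1+\varepsilon)$ to $[L,2L]$. Hence $\varepsilon/8\le e(\Phi^*)\le\varepsilon$ by (5).

If $\kappa=0$, then $f=1$ in (4) gives $r\ge\varepsilon/4$. If $0<\kappa<1/4$, take $p$ from Lemma 2 with $(\lambda,\beta)=(1/4,0)$, $d=k$ and $a=4k$. Since $W\le0$, we have $E_1p^2\le\mathrm e^{o(L)}$. On the other hand, (10) gives

$$E_1[(1-h_1)p^2]\ge\frac12\int_L^{L+1}p^2\mathrm e^{-x}\,\mathrm dx=\varepsilon^{g(\kappa)+o(1)}.$$

With (4) and Theorem 1, this proves the first assertion of (i).

If $\kappa>1/4$, fix $1<t<\min(2,4\kappa)$. Use Lemma 2 with $(\lambda,\beta)=(\kappa/t,0)$, $d=k$ and $a=tL$. Now $W$ vanishes on $[0,1]$ and, by (7), is positive just to the right of $1$. Thus $E_1p^2\ge\mathrm e^{c'L}$ for some $c'>0$, while $[0,a]$ contributes at most $\mathrm e^{o(L)}$ to this expectation. By (4),

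$$1-r\le\frac{E_1[h_1p^2]}{E_1p^2}\le\mathrm e^{-c'L+o(L)}+\mathrm e^{-2(t-1)L}.$$

This completes (i).

(b) *The building block for (ii) and (iii):* Fix $H\ge1$, $0<\beta\le\pi$ and $\lambda$ with $\kappa_\beta<\lambda<\kappa$. Put $a=L+\ln2$, and take $p$ from Lemma 2 with $d=\lfloor\lambda a\rfloor$. Fix $T>x_\beta$, and let $q$ be the density proportional to $\mathrm e^{-x}$ on $[0,Ta]$. Divide this interval into

$$I_0=[0,\xi a],\qquad I_1=(\xi a,a],\qquad I_2=(a,Ta].$$

Since $W=(x-\xi)_+$ on $[0,1]$, (8) gives

$$\int_{I_0}p^2q\le\mathrm e^{o(a)},\qquad \int_0^ap^2q\le\mathrm e^{a+o(a)},\qquad \sup_{I_1}|p|q\le\mathrm e^{-\xi a/2+o(a)}.\tag{14}$$

By (6), $W$ increases with $\lambda$ on $(1,\infty)$, so $W(x_\beta)\ge\gamma(\kappa_\beta)$. Also, $U(x)-x$ equals $-\xi/2$ at $x=1$, and its derivative tends to $+\infty$ as $x\downarrow1$, because $\lambda>\kappa_\beta$. The equality case of (8) therefore gives a constant $c>0$ such that

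$$\int p^2q\ge\mathrm e^{a\gamma(\kappa_\beta)-o(a)},\qquad m:=\int_{I_2}pq\ge\mathrm e^{(c-\xi/2)a}.\tag{15}$$

Thus $pq$ has exponentially more mass on the tail $I_2$ than on $I_1$, although $q$ has mass at most $\mathrm e^{-a}$ on $I_2$. Put

$$q_*=pq\,\mathbf 1_{I_2}/m.$$

This is a log-concave density, since all zeros of $p$ are real and lie to the left of $I_2$.

Choose an integer $n$ with $c(n-1)\ge H+2$, and then $\eta>0$ with $\lambda+n\eta<\kappa$. Divide $I_1$ into $N\ge2$ cells of equal length $l$. On each cell, let $v$ be the Taylor polynomial of $pq$ of degree $\lfloor\eta a\rfloor$ at the midpoint. Put $v=0$ outside $I_1$.

The entire function that extends $pq$ is bounded by $\mathrm e^{Ca}$ on $|z|\le2a$, with $C$ independent of $a$ and $N$. Cauchy's estimates on circles of radius $a$ give $|v-pq|\le2\mathrm e^{Ca}N^{-\eta a}$ on $I_1$. We fix $N$, independently of $a$, so that this is at most $\mathrm e^{-(H+1)a}$.

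Set $u=-v/m$ and $\psi=pq\,\mathbf 1_{[0,a]}-v$. From the definitions, (14) and (15), we obtain

$$pq=\psi+m(q_*-u),\qquad \int\frac{\psi^2}q\le\int_{I_0}p^2q+\mathrm e^{-Ha},\qquad \vartheta:=l\int u^2\le\mathrm e^{-ca}.\tag{16}$$

(c) *The cascade:* Let $q_J$ be the uniform density on a cell $J$. The components on $R^n$ are $P_0=q_*^{\otimes n}$ and

$$P_{j,\mathbf J}=q_{J_1}\otimes\dots\otimes q_{J_{j-1}}\otimes q\otimes q_*^{\otimes(n-j)},$$

where $1\le j\le n$ and $\mathbf J=(J_1,\dots,J_{j-1})$ runs over all sequences of cells. They are log-concave and compactly supported. Their number $K=1+\sum_{j=1}^nN^{j-1}$ does not depend on $L$. Each receives the proportion $1/K$ and serves as the carrier of its own full family of degree $k$.

Call $I_2^n$ the *core* of $P_0$, and call

$$J_1\times\dots\times J_{j-1}\times[0,a]\times I_2^{\,n-j}$$

the core of $P_{j,\mathbf J}$. The cores are pairwise disjoint. Indeed, $j$ is the last index with $x_j\le a$, and the earlier coordinates determine $\mathbf J$. Each component has mass at most $\mathrm e^{-a}$ outside its core. By (5), each pairwise overlap is at most $2\mathrm e^{-a}/K$, and so $e(\Phi^*)\le2\mathrm e^{-a}=\varepsilon$. The sequence is therefore $\kappa$-admissible.

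Apart from $P_{j,\mathbf J}$ itself, only components with a larger index $j$ are positive on its core. Hence, if the numerator of (3) vanishes, downward induction on $j$ shows that all the polynomials vanish. Thus $r<1$.

(d) *A direction with little information:* Take $f_0=-m$ and

$$f_{j,\mathbf J}(x)=p(x_j)\prod_{i<j}l\,u(x_i),$$

where $u(x_i)$ denotes the polynomial that agrees with $u$ on $J_i$. The total degrees are at most $(\lambda+n\eta)a\le k$. Summing over the cells gives

$$\sum_{\mathbf J}P_{j,\mathbf J}f_{j,\mathbf J}=u^{\otimes(j-1)}\otimes pq\otimes q_*^{\otimes(n-j)}.$$

Substitute $pq=\psi+m(q_*-u)$ and sum over $j$. The terms containing $m$ telescope to $mq_*^{\otimes n}-mu^{\otimes n}$, and $P_0f_0$ cancels the first of these. Since $\psi-mu=pq\,\mathbf 1_{[0,a]}$, we obtain

$$P_0f_0+\sum_{j,\mathbf J}P_{j,\mathbf J}f_{j,\mathbf J}=\sum_{j<n}u^{\otimes(j-1)}\otimes\psi\otimes q_*^{\otimes(n-j)}+u^{\otimes(n-1)}\otimes pq\,\mathbf 1_{[0,a]}.$$

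The right side equals $\sum_{j,\mathbf J}P_{j,\mathbf J}\tilde f_{j,\mathbf J}$. Here $\tilde f_{j,\mathbf J}$ is obtained from $f_{j,\mathbf J}$ by replacing $p$ with $\psi/q$ if $j<n$, and with $p\,\mathbf 1_{[0,a]}$ if $j=n$.

The first inequality of (2) holds for arbitrary functions. Applied to the $\tilde f_{j,\mathbf J}$, it shows that $K$ times the numerator of (3) is at most

$$\sum_{j<n}\vartheta^{j-1}\int\frac{\psi^2}q+\vartheta^{n-1}\int_0^ap^2q\le n\Big(\int_{I_0}p^2q+\mathrm e^{-Ha}\Big),$$

where we used (14), (16) and the choice of $n$. The component with $j=1$ alone contributes $K^{-1}\int p^2q$ to the denominator. By (15),

$$1-r\le n\Big(\int_{I_0}p^2q+\mathrm e^{-Ha}\Big)\,\mathrm e^{-a\gamma(\kappa_\beta)+o(a)}.\tag{17}$$

(e) *The choice of $\beta$:* For (ii), take $H=1$ and choose $\kappa_\beta<\kappa$ so close to $\kappa$ that $\gamma(\kappa_\beta)>\gamma(\kappa)-\delta$. The assertion follows from (14) and (17).

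For (iii), the assumption $\kappa>1/2$ permits $\beta=\pi$. Then $\xi=0$, the integral over $I_0$ vanishes, and (17) gives $1-r\le\varepsilon^H$. □

## 4. A typical case: Gaussian components

We now suppose that the true components are Gaussian and are fitted by the full model of degree $k$. For $k>2$, a Gaussian density lies on the boundary of the polynomial family on $R^n$, so in this section $r$ is defined by (3). It is the limit of the EM rates obtained by restricting all components to a ball and letting its radius tend to infinity. Indeed, both finite-dimensional quadratic forms in (3) converge, and the limiting denominator is positive definite.

Gaussian tails double the first threshold. With a common covariance matrix, the exponent is the same for every mixture.

**Theorem 3.** *Consider a $\kappa$-admissible sequence of full models of degree $k$ with Gaussian true components.*

(i) *For arbitrary covariance matrices and $\kappa<1/2$, we have $r\le\varepsilon^{g(\kappa/2)-o(1)}$.*

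(ii) *Suppose that the covariance matrices are equal and $e(\Phi^*)=\varepsilon$. If $\kappa<1/2$, then $r=\varepsilon^{g(\kappa/2)+o(1)}$. If $\kappa>1/2$, then $1-r\le\varepsilon^c$ for some $c>0$.*

**Proof.** (a) *The upper bound:* Gaussian hypercontractivity gives $\|f\|_\nu\le(\nu-1)^{k/2}\|f\|_2$ for $\nu\ge2$ and every polynomial of degree at most $k$ [9, Chapter 5]. Its exponential sharpness on Hermite polynomials is shown in [11]. Put $s=\sqrt{1-2k/L}$ and $\nu=2/(1-s)$. Since $0\le1-h_i\le1$, Hölder's inequality gives

$$\frac{E_i[(1-h_i)f^2]}{E_if^2}\le\Big(\frac\varepsilon\alpha\Big)^s\Big(\frac{1+s}{1-s}\Big)^k\le\alpha^{-1}\varepsilon^{g(k/(2L))}.$$

Now (i) follows from (4).

(b) *The closest pair:* Under the assumptions of (ii), let components $1$ and $2$ attain the least Mahalanobis distance $\Delta$ between means. Then $P_2/P_1=\mathrm e^{\Delta(\zeta-\Delta/2)}$, where $\zeta$ is affine in $x$ and standard normal under $P_1$. Hence

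$$h_1\le\big(1+\alpha\,\mathrm e^{\Delta(\zeta-\Delta/2)}\big)^{-1}.\tag{18}$$

In particular, $1-h_1\ge\alpha/2$ when $\zeta\ge\Delta/2$. By (5),

$$\tfrac12\alpha^2\Pr(\zeta>\Delta/2)\le\varepsilon\le2K\Pr(\zeta>\Delta/2).$$

As $K\le1/\alpha$, Condition (1) implies $\Delta^2/8=L+o(L)$.

(c) *Below the threshold:* For $\kappa=0$, take $f=1$ in (4). For $0<\kappa<1/2$, use Lemma 2 with $(\lambda,\beta)=(1/4,0)$, $d=\lfloor k/2\rfloor$ and $a=4d$, and put $f=p(\zeta^2/2)$.

Under $P_1$, the variable $y=\zeta^2/2$ has density $\mathrm e^{-y}/\sqrt{\pi y}$. We claim that $E_1f^2\le\mathrm e^{o(L)}$. On $y\le Ta$ this follows from (8). For a large fixed $T$, the range $y>Ta$ is negligible, because $p(y)\le\mathrm e^{c_0a}(y/a)^{a/4}$ there.

By (10), the event $\zeta>0$, $\Delta^2/8\le y\le\Delta^2/8+1$ contributes at least $\varepsilon^{g(\kappa/2)+o(1)}$ to $E_1[(1-h_1)f^2]$. Thus (4) gives the lower bound matching (i).

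(d) *Above the threshold:* Fix $1/2<\kappa'<\kappa$. Put $t=\sqrt{\kappa'L}$ and $u=\mathrm e^{t\zeta-t^2}$, so that $E_1u^2=1$. The squared coefficients of $u$ in the orthonormal Hermite basis are $\mathrm e^{-t^2}t^{2j}/j!$. If $f$ is its projection onto the polynomials of degree at most $k$, then

$$E_1(u-f)^2=\Pr\big(\mathrm{Poisson}(t^2)>k\big)\le\mathrm e^{-c_1L}$$

for some $c_1>0$.

Under the density $u^2P_1$, the variable $\zeta$ is normal with mean $2t$ and variance one. The gap $D=2t-\Delta/2$ is at least a positive constant times $\sqrt L$. Splitting at $\zeta=2t-D/2$ and using (18), we get

$$E_1[h_1u^2]\le\mathrm e^{-D^2/8}+\alpha^{-1}\mathrm e^{-\Delta D/2}\le\mathrm e^{-c_2L}$$

for some $c_2>0$. Finally, (4) gives

$$1-r\le\frac{E_1[h_1f^2]}{E_1f^2}\le\frac{2\mathrm e^{-c_2L}+2\mathrm e^{-c_1L}}{1-\mathrm e^{-c_1L}}.\qquad\square$$

## 5. Conclusions

For log-concave components with nondegenerate proportions, the worst-case large sample local rate of the EM algorithm is governed by the ratio $\kappa$ of the degree to the logarithm of the inverse overlap. Below $\kappa=1/4$ the rate vanishes with the optimal exponent $g(\kappa)$. Between $1/4$ and $1/2$ the relaxation time is at most a power of the inverse overlap, with the optimal exponent $\gamma(\kappa)$. Above $1/2$ no power bound holds uniformly in the number of components and the dimension.

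The first threshold is attained by two components from one family on an interval. Our examples for the second use components with different supports, and their number and dimension depend on the exponent to be reached. We have not determined the second threshold for prescribed $K$ and $n$, nor the behavior within the two transition windows.

## Appendix

**Proof of Lemma 1.** For complex $z\notin[0,1]$, let $s=\sqrt{1-1/z}$ with $\operatorname{Re}s>0$. The function $\omega$ is holomorphic on the right half-plane. Define

$$2U(z)=2\lambda\ln|z(1+s)^2|+\operatorname{Re}\big[z-(1+\beta/\pi)zs+(z-\xi)\omega(s)\big].\tag{19}$$

Since $z(1+s)^2=(1+s)/(1-s)$, this agrees with (6) for $z>1$.

As $z\to x\in(0,1)$, the limits of $s$ are $\pm\mathrm i\sqrt{1/x-1}$. Hence the logarithm and $\operatorname{Re}(zs)$ tend to zero. Moreover, $\omega(s)$ has finite limits with real part $1$ if $x>\xi$ and $0$ if $x<\xi$. At $x=\xi$, its logarithmic singularity is removed by the factor $z-\xi$. Letting $s\to\infty$ and $s\to0$ gives the limits $2U(0)=0$ and $2U(1)=2-\xi$. Thus $U$ extends continuously to the plane, with $2U(x)=x+(x-\xi)_+$ on $[0,1]$.

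We have $s'=1/(2sz^2)$, and therefore

$$(\operatorname{artanh}s)'=\frac1{2zs},\qquad (zs)'=s+\frac1{2zs},\qquad (z-\xi)\frac{\mathrm d}{\mathrm dz}\omega(s)=-\frac{\sin\beta}{2\pi zs}.$$

The last identity uses $z-\xi=z\xi\,(s^2+\tan^2(\beta/2))$ for $\beta<\pi$, and is trivial for $\beta=\pi$. So $2U$ is locally the real part of a primitive of

$$S(z)=1+\frac{2(\lambda-\kappa_\beta)}{zs}+\omega(s)-(1+\beta/\pi)s,$$

which proves (7). As $\omega(1)=\beta/\pi$, the bracket in (19) is bounded at infinity. Hence $S(z)=2\lambda/z+O(z^{-2})$.

If $\operatorname{Im}z>0$, then $s$ lies in the open first quadrant, and $\arg(zs)=\frac12(\arg z+\arg(z-1))\in(0,\pi)$. Since $\operatorname{Im}\arctan w$ has the sign of $\operatorname{Im}w$, we conclude that $\operatorname{Im}S(z)<0$. Also, $S$ is holomorphic off $[0,1]$ and real on the rest of the real axis. Nevanlinna's representation theorem gives

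$$S(z)=2\int\frac{\mathrm d\rho(y)}{z-y}$$

for a positive measure $\rho$ of mass $\lambda$ on $[0,1]$. Integration yields the stated formula for $U$ off $[0,1]$. It extends to $x\in[0,1]$ by monotone convergence along $x+\mathrm i\delta$ as $\delta\downarrow0$. □

**Proof of Lemma 2.** Choose the $y_j$ as equally spaced quantiles of $\rho/\lambda$, so that $a^{-1}\sum_j\delta_{y_j}\to\rho$ weakly. For $\delta>0$, the kernel $\ln\max(|x-y|,\delta)$ is continuous. Hence, uniformly for $x$ in compact sets,

$$\frac1a\ln|p(ax)|\le c_0+\frac1a\sum_j\ln\max(|x-y_j|,\delta)\longrightarrow U_\delta(x):=c_0+\int\ln\max(|x-y|,\delta)\,\mathrm d\rho(y).$$

As $\delta\downarrow0$, the functions $U_\delta$ decrease to the continuous function $U$. By Dini's theorem the convergence is uniform on compact sets, which proves (8). For $x\ge1+\delta$, the displayed inequality is an equality and $U_\delta=U$. This proves the last assertion. □

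**Proof of Lemma 3.** By Lemma 1, $Y$ is increasing on $[0,\infty)$. We first show that every continuous nondecreasing function $\Theta\ge0$ satisfies

$$\int\Theta(|f|)\,\mathrm d\mu\le\int_0^\infty\Theta(Y(x))\,\mathrm e^{-x}\,\mathrm dx.\tag{20}$$

By conditioning on growing balls of mass at least $1/2$, it suffices to prove (20) for compactly supported $\mu$ under the weaker hypothesis $\int\Psi(f)\,\mathrm d\mu\le2$.

We use the following case of the localization theorem of Fradelizi and Guédon [8]. Let $u$ and $v$ be continuous on a compact convex set, and consider the log-concave probability measures on this set with $\int u\,\mathrm d\mu\ge0$. If there are any, the maximum of $\int v\,\mathrm d\mu$ among them is attained at a point mass or at a measure with a log-affine density on a segment. Taking $u=2-\Psi(f)$ and $v=\Theta(|f|)$, we need only treat these measures.

A nonconstant log-affine density becomes $\mathrm e^{-x}/(1-\mathrm e^{-T})$ on some $[0,T]$ after an affine change of variable, and $f$ still has degree at most $k$. On $[0,\ell]$, the function

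$$\Lambda(x)=\ell U(x/\ell)=\max(x/2,\;x-\xi\ell/2)$$

is $1$-Lipschitz and satisfies $\Psi(\mathrm e^{\Lambda(x)})=\mathrm e^x$. Let $B$ be the maximum of $|f|\mathrm e^{-\Lambda}$ on $[0,\min(T,\ell)]$, attained at $x_0$. Since $\ell>1$, there is a subinterval $I\ni x_0$ of length $|I|=\min(1,T)$. On it, $|f|\le\mathrm e\,|f(x_0)|$.

By Markov's inequality for polynomials, $\sup_I|f'|\le2k^2|I|^{-1}\sup_I|f|$. Hence $|f|\ge|f(x_0)|/2$ on a subinterval of $I$ of length $|I|/(4\mathrm ek^2)$. The density on $I$ is at least $\mathrm e^{-x_0-1}/|I|$, so this subinterval has mass at least $\mathrm e^{-x_0}/(30k^2)$. Therefore

$$\Psi\big(\tfrac12B\,\mathrm e^{\Lambda(x_0)}\big)\le60k^2\mathrm e^{x_0}.$$

Since $\Psi(ct)\ge c\Psi(t)$ for $c\ge1$, we get $B\le120k^2$. That is, $|f|\le Y$ on $[0,\min(T,\ell)]$.

Suppose that $T>\ell$. The function $\ln|f(z)|-\ell U(z/\ell)$ is subharmonic off $[0,\ell]$. It is bounded above at infinity, because $\ell\kappa_\beta=k$. By the maximum principle, it is at most $\ln(120k^2)$ everywhere. Thus $|f|\le Y$ on $[0,T]$ in all cases. The truncated exponential law is stochastically smaller than the full one, so (20) follows.

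For a uniform density, the same Markov argument on the whole segment gives $|f|\le120k^2=Y(0)$. For a point mass, $\Psi(f)\le2$ gives $|f|\le2\le Y(0)$. This proves (20).

Finally, $w|f|^j\le wY(L)^j+(|f|^j-Y(L)^j)_+$. Applying (20) to the last term, we obtain

$$\int w|f|^j\,\mathrm d\mu\le A\mathrm e^{-L}Y(L)^j+\int_L^\infty\big(Y(x)^j-Y(L)^j\big)\mathrm e^{-x}\,\mathrm dx\le A\int_L^\infty Y(x)^j\mathrm e^{-x}\,\mathrm dx.\qquad\square$$
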